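# Oracle paths for non-nested least-squares model averaging: sharp rates with logarithmically many candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case speed of the oracle reoptimization path, which Cui and Yang (2026) introduced to connect model selection (MS) with model averaging (MA). Under orthogonal designs, its relative excess risk after $t$ admissions is at most $1/(t+1)$. Such rates are usually sharp because the optimum needs more than $t$ models. We show that this rate is sharp, up to an absolute constant, for a family of only $O(\log t)$ candidates that attains the all-subset MA oracle. The path can therefore make $2^{M/8}$ admissions among $M$ models while converging at the slowest possible order. For general designs, the worst-case fraction of the oracle gain collected after $t$ admissions has order $\min(1,t/\kappa)$, where $\kappa$ compares the largest candidate excess risk with the gain. Again $O(\log t)$ candidates suffice, and this logarithmic order cannot be reduced. Finally, under the scale-balance assumption of Cui and Yang, the ratio of the two oracle risks grows at most linearly in the number of active models.

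## 1 Introduction

Least-squares MA combines the fits of several regression models (Hansen, 2007). For nested candidates, it improves on the MS oracle by at most a constant factor (Peng and Yang, 2022; Xu and Zhang, 2025). Cui and Yang (2026), henceforth CY, treat non-nested candidates through an oracle path. The path starts at the best single model. At each step it admits the candidate that lowers the risk most after all weights are reoptimized, and it discards models whose weights become zero. CY prove that it reaches the MA oracle after finitely many admissions. For orthogonal designs, they also bound its relative excess risk by $1/(t+1)$.

Bounds of order $1/t$ for greedy convex approximation go back to Jones (1992) and Barron (1993). The standard matching lower bounds that allow full reoptimization use at least of order $t$ candidates (Clarkson, 2010; Jaggi, 2013; Garber, 2020). On a fixed finite family, fully corrective methods converge geometrically, at a rate that depends on the family (Lacoste-Julien and Jaggi, 2015). One might therefore expect the $1/t$ bound to be loose once $t$ far exceeds the number of candidates.

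The path is also a close relative of the minimum-norm-point method of Wolfe (1976), for which Chakrabarty et al. (2014) proved a $1/t$ rate. De Loera et al. (2020) gave the first exponential example for that method. Disser and Mosis (2026) transferred lower bounds for many simplex pivot rules to it, and Jeroslow (1973) had shown that the greatest-improvement simplex rule is exponential. An exponential termination time for freely chosen points is thus not our contribution. Those results count iterations until exact optimality. To our knowledge, they do not show that the error stays at its worst-case order along the way, and they do not cover the restricted geometry of subset models.

We consider three questions.

*$Q_1$: Under orthogonal designs, can the rate $1/(t+1)$ be improved when there are far fewer than $t$ candidates?*

*$Q_2$: Under general designs, what fraction of the oracle gain is guaranteed after $t$ admissions?*

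*$Q_3$: How quickly can the risk fall along the path?*

The answer to $Q_1$ is negative. With at most $8\log_2(t+1)+6$ candidates, the relative excess risk can be at least $c/(t+1)$ for an absolute constant $c>0$. With at most $\log_2(t+2)$ candidates it is always zero. A single example thus matches the rate of CY up to a constant factor and the trivial termination bound up to a constant in the exponent.

For $Q_2$, we give matching upper and lower bounds of order $\min(1,t/\kappa)$. The slow example uses the one-predictor models of a design with one dominant factor. For $Q_3$, we show that scale balance permits a risk reduction by a factor of at most order $t+1$. This excludes a stretched-exponential regime discussed by CY.

Our construction builds on the cube of Klee and Minty (1972), in a form close to that of Kitahara and Mizuno (2011), whose pivots all give the same improvement. Pairs of points with large opposite coordinates appear in De Loera et al. (2020). The new work is to make the greatest-gain rule follow the cube, using subset models, while losing only a constant factor over all levels together.

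Section 2 gives the setting. Section 3 answers $Q_1$ and $Q_2$, Section 4 answers $Q_3$, and Section 5 concludes. The proofs are in the Appendix.

## 2 Problem set-up

Let $Y=\mu+\epsilon\in\mathbb R^n$, where $\mu=\mathcal X\beta$, the $n\times p$ design is fixed, $E\epsilon=0$ and $E\epsilon\epsilon^T=\sigma^2I$. Candidate $m\in\{1,\dots,M\}$ uses a nonempty set $S_m$ of $k_m$ linearly independent predictors and has projection matrix $P_m$. For $w$ in the unit simplex, put $P(w)=\sum_mw_mP_m$ and
$$
R(w)=\frac1nE\|P(w)Y-\mu\|^2=\frac{\|(I-P(w))\mu\|^2}{n}+\frac{\sigma^2}{n}\operatorname{tr}P(w)^2 .
$$
Write $R(m)$ for the risk of model $m$. Let $m^*$ be the MS oracle, assumed unique, let $w^*$ minimize $R$, and put $\Delta=R(m^*)-R(w^*)$.

The **oracle path** (Algorithm 1 of CY) starts at the vertex $w_0$ corresponding to $m^*$. Given $w_t$ with support $\mathcal A_t$, the gain of $m\notin\mathcal A_t$ is
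$$
R(w_t)-\min\{R(w):\operatorname{supp}(w)\subseteq\mathcal A_t\cup\{m\}\}.
$$
A candidate with the largest positive gain is admitted, and the corresponding minimizer is $w_{t+1}$. The path stops after $K$ admissions, when no gain is positive, and we set $w_t=w_K$ for $t>K$. Our results hold however ties are broken.

The following condition is Assumption 1 of CY.

**Assumption 1 (Scale balance).** There are constants $C_B,C_S\ge0$ and $0\le\delta<1$ such that at every admission, with $P=P(w_t)$ and $m$ the admitted model,
$$
\|(I-P)\mu\|^2\le C_B\sigma^2\operatorname{tr}P^2,
$$
$$
-\delta\sigma^2\{k_m-\operatorname{tr}(PP_m)\}\le\mu^TP(I-P_m)\mu\le C_S\sigma^2\{k_m-\operatorname{tr}(PP_m)\}.
$$

## 3 Worst-case convergence of the oracle path

### 3.1 Orthogonal designs

Suppose that $\mathcal X^T\mathcal X=nI$. Put $\pi_j=\beta_j^2/(\beta_j^2+\sigma^2/n)$ and $u_j(w)=\sum_{m:j\in S_m}w_m$. Completing the square in each coordinate gives
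$$
\frac n{\sigma^2}R(w)=\sum_j\pi_j+\sum_j\frac{\{u_j(w)-\pi_j\}^2}{1-\pi_j}. \tag{1}
$$
Call a family **complete** if its MS oracle is $\{j:\pi_j>1/2\}$ and $u(w^*)=\pi$. A complete family has the same MS and MA oracle risks as the family of all subsets.

Theorem 4.3 of CY concerns the family of all nonempty subsets of size at most $d$, which is complete under their Assumption 3. Their bound holds for every complete family.

**Proposition 1 (Upper bounds).** *Every family satisfies $K\le2^M-2$. Every complete family satisfies*
$$
\frac{R(w_t)}{R(w^*)}\le1+\frac1{t+1},\qquad t\ge0 .
$$

**Example 1 (The sparsity obstruction).** Let $t\ge1$ and $d\ge3$. Take one predictor with $\pi_j>1/2$ and $2(t+1)(d-1)$ predictors with $\pi_j=1/(2t+2)$. Any $t+1$ models of size at most $d$ miss at least $(t+1)(d-2)$ of the weak predictors. By (1), their relative excess risk is at least $(1-2/d)/\{4(t+1)\}$.

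This is the argument of Clarkson (2010) and Jaggi (2013). It says nothing once $t+1$ models can represent the oracle. Our main result shows that the same rate can persist for exponentially longer.

**Theorem 3.1 (Sharp rate with logarithmically many candidates).** *Let $t\ge1$ and $L=\lfloor\log_2(t+1)\rfloor$. There are an orthogonal design with $p=O(tL^2)$ predictors and a complete family of $M=8L+6$ models such that*
$$
1+\frac{2^{-27}}{t+1}\le\frac{R(w_t)}{R(w^*)}\le1+\frac1{t+1},
\qquad K=2^{L+1}+4L+3>2^{M/8}.
$$
*Any $n\ge p$ may be used. All coefficients satisfy $n\beta_j^2/\sigma^2<21$, and Assumption 1 holds with absolute constants.*

Let $\mathcal E(M,t)$ be the supremum of $R(w_t)/R(w^*)-1$ over complete families with at most $M$ members. Then
$$
\mathcal E(M,t)\asymp\frac1{t+1}\quad\text{if }M\ge8\log_2(t+1)+6,
\qquad
\mathcal E(M,t)=0\quad\text{if }M\le\log_2(t+2).
$$
In particular, no bound of the form $\operatorname{poly}(M)\,t^{-1-\varepsilon}$ or $\operatorname{poly}(M)\exp\{-t/\operatorname{poly}(M)\}$ is valid.

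In the example, the active set encodes a binary counter. Changing a digit requires a pair of models, and either member alone has a small gain. These small gains are nearly equal across digits and slightly favor the lowest one. The path therefore passes through every value of the counter. The weights needed at successive digits grow geometrically, so their total is of the same order as the number of steps. This is why no logarithmic factor is lost.

### 3.2 Correlated designs

For a general design with $\Delta>0$, define
$$
\kappa=\frac{\max_mR(m)-R(w^*)}{\Delta}\ge1,\qquad G_t=\frac{R(m^*)-R(w_t)}{\Delta}.
$$
Thus $G_t$ is the fraction of the oracle gain collected after $t$ admissions.

**Theorem 3.2 (Sharp retention of the oracle gain).**

*(i) For every design and every family, $G_t\ge t/(t+4\kappa)$.*

*(ii) Let $t\ge1$, $\kappa_0>2^{29}t$ and $a,\varepsilon>0$. Put $p=8\lfloor\log_2(t+1)\rfloor+7$ and let $n\ge p$. There are a design and a coefficient vector for which the family of the $p$ one-predictor models satisfies*
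$$
\kappa\le\kappa_0,\qquad G_t\le\frac{2^{29}t}{\kappa_0},\qquad
\Big|\frac{nR(m^*)}{\sigma^2}-(1+a)\Big|\le\varepsilon,\qquad
\Big|\frac{nR(w^*)}{\sigma^2}-1\Big|\le\varepsilon .
$$

The worst-case retention over families with $\kappa\le\kappa_0$ therefore has order $\min(1,t/\kappa_0)$, whether or not the number of candidates is limited to $O(\log t)$. When $a$ is large, averaging improves the risk by a large factor, yet the path can collect almost none of this gain for exponentially many steps.

When $a+\varepsilon<1$, the model $m^*$ is also the all-subset MS oracle, since larger models have risk at least $2\sigma^2/n$. The path is then exactly the dimension-constrained path of Section 4.2 of CY, with $d=1$. Hence the fixed-fraction retention in their Theorem 4.4 has no unconditional analogue for factor-structured designs, even with any number of admissions polynomial in $p$.

## 4 A limit on oracle improvement

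We now bound the speed of the path from the other side.

**Theorem 4.1 (Linear limit under scale balance).** *Under Assumption 1, for every design and every $t\ge0$,*
$$
\frac{R(m^*)}{R(w_t)}\le2(1+C_B)(3+2C_S)\,|\mathcal A_t| .
$$
*In particular, $R(m^*)/R(w^*)\lesssim\min(K+1,M)$.*

The linear order is attained by Example 1 of CY, with one common covariate and group sizes comparable to the number of groups.

Theorem 4.2(i) of CY considers ranked importances $\theta_{[j]}\asymp\theta_{[1]}j^{-\alpha}$ and projection contributions $\rho_{[j]}\asymp\rho_{[1]}j^{\xi}$. Under their Assumptions 1 and 2, with $K\to\infty$ and $2\alpha<\xi+1$, it states that
$$
\log\{R(m^*)/R(w^*)\}\asymp\rho_{[1]}\theta_{[1]}^2K^{\xi+1-2\alpha}.
$$
If $\rho_{[1]}\theta_{[1]}^2\asymp1$, this gives a stretched-exponential improvement. Theorem 4.1 shows that this case cannot occur, because it forces
$$
\rho_{[1]}\theta_{[1]}^2\lesssim K^{-(\xi+1-2\alpha)}\log K\to0 .
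$$
Their theorem is not contradicted. Our bound also does not apply to its last clause, which uses only the first inequality of Assumption 1.

## 5 Conclusion and discussion

The rates of the oracle path that hold for arbitrarily large families are already sharp for families of logarithmic size. The lower bounds count admissions, and the slow paths repeatedly discard and readmit the same models. A path that keeps every admitted model stops after at most $M-1$ admissions. The data-driven procedure of CY does keep them, and Theorem 3.1 shows that, at the oracle level, this choice can save an exponential number of steps.

Several questions remain. We have not optimized the constants, including the exponent $1/8$. The family in Theorem 3.1 attains the all-subset oracles but does not contain all subsets of a given size. We do not know whether that larger family can be equally slow when its oracle uses few models. Finally, the second member of each pair lies close to the affine hull of the active models, so the construction does not satisfy the stable-reoptimization condition (Assumption 2) of CY. The longest possible path under that condition is unknown.

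## Appendix A. A binary counter in nonnegative least squares

### A.1 Construction

Fix $L\ge1$ and put $N=2^L$.

**Rows.** We use rows $0,1,\dots,L+1$, together with one *lock row* for each $g$ in
$$
\mathcal G=\{(k,\varepsilon):1\le k\le L,\ \varepsilon=\pm1\}\cup\{(L+1,1)\}.
$$
Row $k\ge1$ and lock row $(k,\varepsilon)$ have *level* $k$. The row weights are
$$
\lambda_0=\frac1{60N},\qquad\lambda_k=1,\qquad\lambda_{(k,\varepsilon)}=D_k:=400+\frac k{L+1}.
$$
The row targets are $b_k=2^k-1$ for $1\le k\le L$, $b_{L+1}=4N$, and $b_\omega=0$ for every other row $\omega$. Put $H_k=2^{k+2}$, and write $H_\omega=H_k$ for a row of level $k$. For $1\le k\le L+1$,
$$
1\le b_k\le \frac{H_k}2,\qquad\sum_{j<k}b_j=2^k-1-k\le b_k-k,\qquad\sum_{j=1}^{L+1}H_j<16N. \tag{2}
$$

**Variables.** Let $e_\omega$ be the unit vector of row $\omega$, with the convention $e_{L+2}=0$. There are $8L+5$ nonnegative variables:

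- a variable $o_k$ with column $e_0+e_k$, for $1\le k\le L+1$;
- a *pair* of variables with columns $e_k+\varepsilon e_{k+1}\pm e_g$, for each $g=(k,\varepsilon)\in\mathcal G$;
- a *helper* $z_\omega$ for each row $\omega\ne0$.

Write $a_v$ for the column of a non-helper variable $v$.

**Blocks.** Row $0$ gives one block, of weight $\lambda_0$ and target $0$. Every other row $\omega$ gives two blocks $\omega^\pm$, of weight $2\lambda_\omega$ and targets $H_\omega\pm b_\omega/2$. Each $o_k$ *loads* block $0$. A non-helper variable loads $\omega^+$ or $\omega^-$ when its entry in row $\omega$ is $+1$ or $-1$, respectively. The helper $z_\omega$ loads both $\omega^+$ and $\omega^-$.

Let $\lambda_B$ and $\tau_B$ be the weight and target of block $B$, and let $U_B(x)$ be the sum of the variables that load it. Define
$$
\Phi(x)=\sum_B\lambda_Br_B^2,\qquad r_B=\tau_B-U_B(x).
$$
The *slope* of a variable $v$ is $s_v=-\frac12\partial\Phi/\partial x_v$.

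A *greedy run* starts at $x=0$. At each step it adds one variable to the current support and minimizes $\Phi$ over nonnegative vectors on this *available set*. It chooses a variable with the largest gain and stops when no gain is positive.

**Lemma A.1.** *Every greedy run has exactly $K=2N+4L+3$ steps and ends at $\Phi=0$. Each reoptimization along the run has a unique solution, whose coordinates sum to less than $64N$. In the first $K-2$ steps, $\Phi>N/16$, and every available variable that receives the value zero has strictly negative slope.*

### A.2 Proof of Lemma A.1

**Step 1: bounds on gains.** At an iterate $x$, all positive variables have slope zero. If $x_v=0$ and $x'-x$ is supported on $\operatorname{supp}(x)\cup\{v\}$, then
$$
\Phi(x')=\Phi(x)-2s_vx'_v+\sum_B\lambda_BU_B(x'-x)^2 .
$$
Thus $v$ has zero gain when $s_v\le0$. When $s_v>0$, changing $x_v$ alone gives
$$
\operatorname{gain}(v)\ge s_v^2\Big/\sum_{B\text{ loaded by }v}\lambda_B . \tag{3}
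$$

Suppose that $v$ belongs to a pair $g$ of level $k$ whose members are both zero. If $z_g$ changes by $q$, the blocks $g^\pm$ contribute $2D_k\{(x'_v+q)^2+q^2\}\ge D_k(x'_v)^2$ to the quadratic term. Therefore
$$
\operatorname{gain}(v)\le \frac{s_v^2}{D_k},\qquad\text{and}\qquad\operatorname{gain}(v)\le \frac{s_v^2}{2D_k}\ \text{ if also }z_g=0. \tag{4}
$$

**Step 2: the first $4L+3$ steps.** Let $I$ consist of the $o_k$ and the helpers, so that $|I|=4L+3$. Their load vectors are linearly independent. Let $x$ be the unique minimizer of $\Phi$ over nonnegative vectors supported in a set $A\subseteq I$, and put $\phi=\lambda_0\sum_ko_k$.

If $o_k>0$, its zero slope gives $2r_{k^+}=\phi\ge0$, so $o_k\le\tau_{k^+}\le5H_k/4$. By (2), $\phi\le1/3$. Each row $k\ge1$ falls into one of three cases.

- *$z_k=0$.* Then $r_{k^+}\ge0$ and $r_{k^-}\ge3H_k/4\ge6$. By (3), $z_k$ has gain at least $(r_{k^+}+r_{k^-})^2$. If $o_k=0$ as well, its slope is $2H_k+b_k-\phi>0$.
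- *$z_k>0$ and $o_k=0$.* Then $r_{k^\pm}=\pm b_k/2$. The slope of $o_k$ is $b_k-\phi\ge2b_k/3$, and its gain is at least $b_k^2/5$.
- *Both are positive.* Then $r_{k^\pm}=\pm\phi/2$.

For a lock row $g$ of level $k$, either $z_g=H_k$ and $r_{g^\pm}=0$, or $z_g=0$ and $r_{g^\pm}=H_k$. In the latter case $z_g$ has gain at least $4D_kH_k^2$.

Every zero variable in $I$ thus has positive slope, and so $\operatorname{supp}(x)=A$. Since $r_{k^+}\ge0$ in all cases, the variables of level $k$ sum to less than $4H_k$. The total is less than $64N$.

Suppose that $A\ne I$, and let $\gamma$ be the largest gain in $I\setminus A$. The cases above give $\gamma\ge1/5$ and $|r_{k^\pm}|\le2\sqrt\gamma$ for every $k$. Consider a member of a pair $g$ of level $k$. Its blocks outside the lock row contribute at most $8\sqrt\gamma$ to its slope in absolute value. If $z_g>0$, then (4) bounds its gain by $64\gamma/400$. If $z_g=0$, then $2\sqrt{D_k}H_k\le\sqrt\gamma$, and (4) bounds its gain by
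$$
\frac{(8\sqrt\gamma+2D_kH_k)^2}{2D_k}\le\frac\gamma2\Big(\frac8{\sqrt{D_k}}+1\Big)^2\le0.98\,\gamma .
$$
The run therefore admits all of $I$ first and drops nothing.

**Step 3: the states of the counter.** Let $0\le\nu<N$. Number its binary digits from the least significant one, starting at $1$. Put $\eta_k=1$ if digit $k$ is $0$, and $\eta_k=-1$ otherwise. In particular, $\eta_{L+1}=\eta_{L+2}=1$. Let $h$ be the largest $k$ with $\eta_k=-1$, with $h=0$ if there is none. Let $\ell$ be the smallest $k$ with $\eta_k=1$.

The *carrier* of level $k$ is the pair $(k,-\eta_k\eta_{k+1})$ if $k\le h$, and the variable $o_k$ if $k>h$. The *entering pair* is $(\ell,\eta_{\ell+1})$. It is not a carrier.

For $0\le\zeta\le1/100$, put
$$
b'=b-\zeta(e_\ell+\eta_{\ell+1}e_{\ell+1}),\qquad Z=L+1+60N,\qquad\phi=\frac1Z\sum_{k=1}^{L+1}\eta_kb'_k .
$$
Then $\phi=\phi_\nu-\chi\zeta/Z$, where $\phi_\nu$ is the value at $\zeta=0$, $\chi=2$ if $\ell\le L$, and $\chi=1$ if $\ell=L+1$. By (2), $2N<Z\phi_\nu<6N$, and hence $0<\phi<1/10$. Define
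$$
X_k=\eta_k\sum_{j=1}^k(\eta_jb'_j-\phi)\quad(k\le h+1),\qquad X_k=b'_k-\phi\quad(k>h+1). \tag{5}
$$

The point $x(\nu,\zeta)$ gives total value $X_k$ to the carrier of level $k$, split equally if the carrier is a pair. It gives the value $\zeta$ to one member of the entering pair and zero to all other non-helper variables. Its helpers are
$$
z_\omega=H_\omega-\tfrac12\sum_v|a_{v,\omega}|x_v . \tag{6}
$$

By (5), $|X_k-b_k|\le\sum_{j<k}b_j+k\phi+2\zeta$. Together with (2), this gives $0<X_k<H_k-\zeta$. Consequently $0<z_\omega\le H_\omega$ for every helper, and the coordinates sum to less than $4\sum_kH_k<64N$.

Put $y_\omega=\lambda_\omega(b_\omega-\sum_va_{v,\omega}x_v)$. The identity $2(r_+^2+r_-^2)=(r_+-r_-)^2+(r_++r_-)^2$ gives, for every $x$,
$$
\Phi(x)=\sum_\omega\frac{y_\omega^2}{\lambda_\omega}+\sum_{\omega\ne0}\lambda_\omega\Big(2H_\omega-2z_\omega-\sum_v|a_{v,\omega}|x_v\Big)^2 .
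$$
Under (6), the second sum and its gradient vanish. The helpers then have slope zero, and every other variable has slope $a_v^Ty$.

At $x(\nu,\zeta)$, the carriers contribute $X_k-\eta_{k-1}\eta_kX_{k-1}$ to row $k$ if $2\le k\le h+1$, and $X_k$ otherwise. Hence (5) gives $y_k=\phi\eta_k$ for $1\le k\le L+1$. Also
$$
\sum_ko_k=\sum_{j=1}^{L+1}(\eta_jb'_j-\phi)=60N\phi,
$$
so $y_0=-\phi$. All lock rows except that of the entering pair have $y_g=0$. It follows that
$$
\Phi\{x(\nu,\zeta)\}=Z\phi^2+D_\ell\zeta^2, \tag{7}
$$
and the slopes are as follows.

| Variable | Slope |
|---|---|
| $o_k$ | $\phi(\eta_k-1)$ |
| member of a non-entering pair $(k,\varepsilon)$, $k\le L$ | $\phi(\eta_k+\varepsilon\eta_{k+1})$ |
| member of $(L+1,1)$, when it is not entering | $\phi$ |
| entering member with value $\zeta$ | $\chi\phi-D_\ell\zeta$ |
| its partner | $\chi\phi+D_\ell\zeta$ |

All carriers have slope zero. Outside the entering pair, a positive slope occurs only in a pair of level $k>\ell$ whose members are both zero, and it is at most $2\phi$. By (4),
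$$
\text{every variable outside the entering pair has gain at most }4\phi^2/D_{\ell+1} \tag{8}
$$
whenever $x(\nu,\zeta)$ is an iterate and $\ell\le L$. If $\ell=L+1$, all these gains are zero.

Finally, the load vectors on the support of $x(\nu,\zeta)$ are linearly independent. Indeed, a combination with zero loads has $\sum_va_vx_v=0$. The lock rows force the coefficient of the single entering member to vanish and the two coefficients of each carrier pair to agree. Rows $1,\dots,L+1$, taken in turn, then force all carrier coefficients to vanish. The helper coefficients must then vanish as well.

**Step 4: one increment takes two steps.** The point $x(0,0)$ has support $I$ and zero slopes on $I$. It is therefore the iterate reached in Step 2. Suppose now that the run is at $x(\nu,0)$, and put
$$
\zeta^*=\frac{\chi\phi_\nu}{D_\ell+\chi^2/Z}<\frac1{100}.
$$
At $x(\nu,\zeta^*)$ we have $D_\ell\zeta^*=\chi\phi$, so every positive variable has slope zero. This point is thus the unique minimizer after one entering member is added. By (7), the gain is $\chi^2\phi_\nu^2/(D_\ell+\chi^2/Z)$.

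First let $\nu<N-1$, so that $\ell\le L$ and $\chi=2$. Since $4/Z<1/(L+1)=D_{\ell+1}-D_\ell$, this gain strictly exceeds the bound in (8). The run moves to $x(\nu,\zeta^*)$, using either member of the entering pair.

There the partner has slope $4\phi$. By (3), its gain is at least $16\phi^2/(2D_\ell+4)$, which again exceeds the bound in (8). The partner is admitted next.

Passing from $\nu$ to $\nu+1$ reverses $\eta_1,\dots,\eta_\ell$ and replaces $h$ by $\max(h,\ell)$. The carriers of all levels other than $\ell$ are unchanged, and the new carrier of level $\ell$ is the entering pair. Hence $x(\nu+1,0)$ is supported on the available set.

The only available variables that vanish at $x(\nu+1,0)$ form the old carrier of level $\ell$, which is $o_\ell$ or the pair $(\ell,-\eta_{\ell+1})$. By the table for $\nu+1$, they have slope $-2\phi_{\nu+1}<0$. So $x(\nu+1,0)$ is a minimizer. All minimizers have the same loads and therefore the same slopes, so they all vanish on the old carrier. Linear independence then gives uniqueness.

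Now let $\nu=N-1$. Only the entering pair $(L+1,1)$ has positive slope, so the run moves to $x(\nu,\zeta^*)$ and then admits the partner. Apply (5) and (6) with $\phi=\zeta=0$, and let this pair carry $X_{L+1}$ in place of $o_{L+1}$. The resulting point obeys the same bounds and has $y=0$, so $\Phi=0$. It is the unique minimizer, because $\Phi=0$ forces $o_{L+1}=0$ and the remaining load vectors are independent.

The run has $4L+3+2N$ steps. During the first $K-2$ of them,
$$
\Phi\ge Z\phi_{N-1}^2>\frac{4N^2}{Z}\ge\frac{4N}{61}>\frac N{16}.\qquad\square
$$

### A.3 Passage to the simplex

Put $W=128N$. Consider the simplex with one vertex for each variable and one extra *base vertex*. Identify its point $w$ with the vector $x(w)=(Ww_v)_v$.

We have $0\le\tau_B\le10N<W/2$ for every block. The base vertex is therefore the unique best vertex for $\Phi\{x(w)\}$.

While the base vertex is active, the simplex adds only the constraint $\sum_vx_v\le W$. This constraint cannot increase a gain. By Lemma A.1, it does not affect a variable of largest gain, and the base weight stays above $1/2$. Hence the oracle paths for $\Phi\{x(w)\}$ are exactly the greedy runs.

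We also record that
$$
\sum_B\lambda_B\tau_B=4\sum_{\omega\ne0}\lambda_\omega H_\omega<4\cdot803\cdot16N<402\,W. \tag{9}
$$

## Appendix B. Proofs of the main results

### Proof of Proposition 1

Each $w_t$ minimizes $R$ on its support, and the risk falls strictly at each admission. No support can recur, so $K+1\le2^M-1$.

For the second claim we use the sampling argument of Jones (1992) and Barron (1993). Let $V=\sum_j\pi_j$, and let $E_t$ be the second sum in (1) at $w_t$. Draw $m$ with probabilities $w^*$. The indicator vector of $S_m$ has mean $\pi$, and its expected squared distance from $\pi$, in the weighted norm of (1), is $V$. Hence $E_0\le V$, and mixing $w_t$ with model $m$ gives
$$
E_{t+1}\le(1-q)^2E_t+q^2V,\qquad0\le q\le1 .
$$
Taking $q=1/(t+2)$ yields $E_t\le V/(t+1)$ by induction. $\square$

### Proof of Theorem 3.1

Use Appendix A with $L=\lfloor\log_2(t+1)\rfloor$, so that $N\le t+1<2N$. Let $B_*$ be the block $(L+1)^-$, whose target is $6N$. Define
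$$
\pi_B=\tau_B/W\quad(B\ne B_*),\qquad\pi_{B_*}=1-\tau_{B_*}/W=61/64 .
$$
With $Q=1920N(L+1)$, each $n_B=Q\lambda_B(1-\pi_B)$ is a positive integer. Represent block $B$ by $n_B$ predictors of an orthogonal design, each with $n\beta_j^2/\sigma^2=\pi_B/(1-\pi_B)<21$. Then $p=O(NL^2)$.

The base model consists of the predictors in $B_*$. The model of a variable $v$ is the symmetric difference of the base model and the union of the blocks loaded by $v$. These $8L+6$ models are distinct. They are nonempty, since every variable loads some block $\omega^+$.

For a predictor $j$ in block $B$, we have $u_j(w)=U_B/W$ if $B\ne B_*$, and $u_j(w)=1-U_B/W$ if $B=B_*$. Thus (1) and (9) give
$$
\frac n{\sigma^2}R(w)=V+\frac Q{W^2}\Phi\{x(w)\},\qquad V=Q\sum_B\lambda_B\pi_B(1-\pi_B)<402\,Q .
$$
The base model is $\{j:\pi_j>1/2\}$ and $\min\Phi=0$, so the family is complete. Section A.3 and Lemma A.1 give the value of $K$. Since $t\le K-2$,
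$$
\frac{R(w_t)}{R(w^*)}-1>\frac{N/16}{402\,W^2}>\frac{2^{-27}}N\ge\frac{2^{-27}}{t+1}.
$$
The upper bound is Proposition 1.

It remains to check Assumption 1. By (9), $\|\mu\|^2=\sigma^2Q\sum_B\lambda_B\pi_B\le404\sigma^2Q$. The projections commute, so both $\|(I-P)\mu\|^2$ and $\mu^TP(I-P_m)\mu$ lie in $[0,404\sigma^2Q]$.

The base weight exceeds $1/2$, which gives $\operatorname{tr}P^2\ge n_{B_*}/4=3Q/128$. Every admitted model contains a block $\omega^+$. This block has at least $Q$ predictors, each with $u_j<1/2$. Hence
$$
k_m-\operatorname{tr}(PP_m)=\sum_{j\in S_m}(1-u_j)\ge Q/2 .
$$
Assumption 1 therefore holds with $C_B=2\cdot10^4$, $C_S=808$ and $\delta=0$. $\square$

### Proof of Theorem 3.2

**Part (i).** Put $E_t=R(w_t)-R(w^*)$, and draw $m$ with probabilities $w^*$. The mean of $n^{-1}\|P_mY-P(w^*)Y\|^2$ equals $\sum_mw_m^*R(m)-R(w^*)$, which is at most $\kappa\Delta$. Mixing $w_t$ with model $m$ and using convexity gives
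$$
E_{t+1}\le(1-q)E_t+q^2\kappa\Delta,\qquad0\le q\le1 .
$$
Take $q=E_t/(2\kappa\Delta)$. Then $E_{t+1}\le E_t-E_t^2/(4\kappa\Delta)$, so $1/E_{t+1}\ge1/E_t+1/(4\kappa\Delta)$ while $E_{t+1}>0$. Since $E_0=\Delta$, we obtain $E_t\le4\kappa\Delta/(t+4\kappa)$.

**Part (ii).** We first build a Euclidean example and then approximate it by one-predictor models.

Take $L$ and $N$ as in the previous proof, so that $N\le2t$. To each vertex $m$ of the simplex in Section A.3, assign the vector $v_m=(\sqrt{\lambda_B}\,r_B)_B$ of weighted residuals at that vertex. Then $\|\sum_mw_mv_m\|^2=\Phi\{x(w)\}$. A variable loads blocks of total weight at most $806$, so (9) gives
$$
\|v_m\|^2\le806W^2+10N\cdot402W<2^{24}N^2 .
$$
Add one vector $v_*$, orthogonal to all the others, with
$$
\|v_*\|^2=\Gamma:=2^{24}N^2/\kappa_0<N/16 .
$$
Let $\Psi(w)=\|\sum_mw_mv_m\|^2$ on the enlarged simplex. Its minimum is $0$, its unique best vertex is $v_*$, and $\max_m\|v_m\|^2/\Gamma<\kappa_0$.

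Let $A$ be a set of old vertices on whose convex hull the minimum squared norm is $F>0$. By orthogonality, the minimum of $\Psi$ on $A\cup\{*\}$ is $\Gamma F/(\Gamma+F)$; compare Lemma 3 in the arXiv version of De Loera et al. (2020). The minimizer gives weight $F/(\Gamma+F)$ to $v_*$ and divides the rest in the old optimal proportions. The directional derivatives toward old vertices are multiplied by $\Gamma/(\Gamma+F)$, so they keep their signs.

Since $\Gamma F/(\Gamma+F)$ increases strictly with $F$, the path for $\Psi$ first admits the base vertex and then follows a greedy run. After $t$ admissions, $F>N/16$. The fraction of the gain collected is
$$
\frac{\Gamma}{\Gamma+F}<\frac{16\Gamma}N\le\frac{2^{29}t}{\kappa_0}. \tag{10}
$$

The $p$ vectors span at most $6L+6<n$ dimensions. Place them in $\mathbb R^n$ and choose a unit vector $f$ orthogonal to them. For $s>0$, take the predictors $f+s\sqrt{a/\Gamma}\,v_m$ and the mean $\mu=\sigma f/s$. The origin is a convex combination of the $v_m$, so $\mu$ lies in the column space. As $s\to0$,
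$$
P_m\mu-\mu\to\sigma\sqrt{a/\Gamma}\,v_m,\qquad\operatorname{tr}(P_mP_{m'})\to1 .
$$
Hence $nR/\sigma^2\to1+(a/\Gamma)\Psi$ uniformly on the simplex, together with its directional derivatives.

For small $s$, the first $t$ steps of any path for $R$ have the same active sets as some path for $\Psi$. The starting vertices agree, because the best vertex for $\Psi$ is unique. Suppose that the current active sets agree. Gains are differences of minima over faces, so they converge. The admitted model must therefore have the largest gain for $\Psi$.

By Lemma A.1, the corresponding minimizer of $\Psi$ is unique, so the minimizers of $R$ converge to it. Its positive weights remain positive. Toward each of its zero-weight vertices in that face, the directional derivative is strictly positive, so those weights remain exactly zero. There are finitely many faces, and one small $s$ works for all steps.

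The bound (10) and the bound $\max_m\|v_m\|^2/\Gamma<\kappa_0$ are strict. All assertions therefore hold for sufficiently small $s$. $\square$

### Proof of Theorem 4.1

The claim is trivial if $K=0$. Otherwise, measure risks in units of $\sigma^2/n$. Consider an admission of model $m$ at weights $w$, and put $P=P(w)$ and $c=E\|(P_m-P)Y\|^2/\sigma^2$. Expanding the squares gives
$$
c+R(m)-R(w)=2\Big\{\frac{\mu^TP(I-P_m)\mu}{\sigma^2}+k_m-\operatorname{tr}(PP_m)\Big\}\le2(1+C_S)k_m .
$$
Here $R(m)-R(w)\ge0$, because the path starts at the best single model.

Since $c\ge\operatorname{tr}(P_m-P)^2$, we have $\operatorname{tr}P^2\le2k_m+2c$. The first inequality of Assumption 1 then gives $R(w)\le2(1+C_B)(k_m+c)$. Therefore
$$
R(m^*)\le R(m)\le2(1+C_B)\{k_m+c+R(m)-R(w)\}\le Ck_m,
$$
where $C=2(1+C_B)(3+2C_S)$. The starting model satisfies $R(m^*)\le(1+C_B)k_{m^*}$, so every active model has $k_m\ge R(m^*)/C$.

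Finally, $\operatorname{tr}(P_mP_{m'})\ge0$ for all $m$ and $m'$. Hence
$$
R(w_t)\ge\operatorname{tr}P(w_t)^2\ge\sum_{m\in\mathcal A_t}w_{t,m}^2k_m\ge\frac{R(m^*)}{C|\mathcal A_t|}.\qquad\square
$$

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 930–945.

Chakrabarty, D., Jain, P. and Kothari, P. (2014). Provable submodular minimization using Wolfe's algorithm. arXiv:1411.0095.

Clarkson, K. L. (2010). Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4).

Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

De Loera, J. A., Haddock, J. and Rademacher, L. (2020). The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49, 138–169. arXiv:1710.02608.

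Disser, Y. and Mosis, N. (2026). Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.

Garber, D. (2020). Revisiting Frank–Wolfe for polytopes: strict complementarity and sparsity. arXiv:2006.00558.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica*, 75, 1175–1189.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *Proceedings of the 30th International Conference on Machine Learning*.

Jeroslow, R. G. (1973). The simplex algorithm with the pivot rule of maximizing criterion improvement. *Discrete Mathematics*, 4, 367–377.

Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20, 608–613.

Kitahara, T. and Mizuno, S. (2011). Klee–Minty's LP and upper bounds for Dantzig's simplex method. *Operations Research Letters*, 39, 88–91.

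Klee, V. and Minty, G. J. (1972). How good is the simplex algorithm? In *Inequalities III*, 159–175. Academic Press.

Lacoste-Julien, S. and Jaggi, M. (2015). On the global linear convergence of Frank–Wolfe optimization variants. *Advances in Neural Information Processing Systems*, 28.

Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. *Journal of Econometrics*, 229, 246–262.

Wolfe, P. (1976). Finding the nearest point in a polytope. *Mathematical Programming*, 11, 128–149.

Xu, W. and Zhang, X. (2025). From model selection to model averaging: a comparison for nested linear models. *Econometric Theory*, 1–33.
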